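\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Hyp}{\operatorname{Hyp}}

\title{Generalization Bounds for VC Classes with Near-Optimal Constants\\ Using Rejection Sampling and Martingale Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for a class of VC dimension $d$ and a sample of any size $m$, with probability $1-\delta$ no true risk exceeds the corresponding empirical risk by more than $2\sqrt{d/m}+\sqrt{\ln(1/\delta)/(2m)}$. The constant $2$ cannot be lowered below $1$. For small risks, we determine the optimal distribution-independent bound to first order, uniformly in the sample size, the dimension and the number of errors. Both results follow from two new inequalities that involve only the growth function. At moderate sample sizes, the first of these improves the published values of the hypergeometric tail inversion bound by about a quarter.
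\end{abstract}

\section{Introduction}

Since the work of \citet{vc}, bounds on the true risk over a class of VC dimension $d$ have come in two kinds. Those of the first kind adjoin a ghost sample of size $m'$ to the $m$ examples and take a union bound over the labelings of the $m+m'$ points. A large ghost sample improves the exponent but increases the number of labelings \citep{devroye,sab,catoni}. \citet{llm} carried out this argument with almost no approximation, by inverting the hypergeometric tail and optimizing $m'$. Their hypergeometric tail inversion (HTI) bound is the tightest general VC bound we know of at practical sample sizes. Its deviation term is nevertheless of order $\sqrt{(d/m)\ln(m/d)}$. The recent refinement of \citet{ivw} also keeps the growth function of the whole sample as a factor.

Bounds of the second kind use chaining to reach the optimal order $\sqrt{d/m}$ \citep{dudley,talagrand,haussler}, and also the optimal order for small risks \citep{lls}. The method has lately been extended to real-valued classes at the optimal scale \citep{ahmw} and to partial classes \citep{zou}. Its constants are usually unspecified, and the explicit ones known to us are in the tens. The constant exceeds $50$ in the bound of \citet{lugosi}, and it is $35$ for the Rademacher average in \citet[Lemma S3.3]{zhang}. Leboeuf et al.\ estimated that Lugosi's bound overtakes Vapnik's only around $m=10^{335}d$. They asked whether chaining could be made profitable at reasonable sample sizes.

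We show that it can. Theorem~\ref{thm:two} states that, for all $m$ and $d$, with probability at least $1-\delta$,
\begin{equation}\label{eq:two}
R_\D(h)\le R_S(h)+2\sqrt{\frac dm}+\sqrt{\frac{\ln(1/\delta)}{2m}}\qquad\text{for all }h\in\Hc,
\end{equation}
and the constant is within a factor two of optimal. For small risks we obtain the exact constant. Theorem~\ref{thm:sharp} shows that, as $p\to0$, an empirical risk $q<p$ certifies a true risk below $p$ once
\[
m\kl(q\|p)\ge(1+o(1))\Big(d\ln\frac1p+\ln\frac1\delta\Big),
\]
and that neither coefficient on the right can be reduced. For $q=0$, the leading term is that of the $\varepsilon$-net theorem of \citet{kpw}. We know of no earlier result giving it uniformly in $q$.

Two ideas are involved. The first replaces symmetrization by a simulation: a sample on which $h$ looks too good can be manufactured by evaluating $h$ on few points, and only the labelings of those points need to be counted. The underlying principle is the data processing inequality for maximal leakage \citep{iwk}, a quantity applied to generalization by \citet{egi}. Our contribution is the choice of samplers, one of which leads to the binomial moments used by \citet{sss} for a single sum.

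The second idea is to chain along the conditional means of the worst classifier as its errors at random points are revealed. The increments are orthogonal, and their variances are controlled by entropy, so no covering number is needed. The link between the entropy of random labels, Bayesian prediction and the growth function goes back to \citet{hks}. Information-theoretic chaining appears in \citet{ab}, \citet{aav} and \citet{liu}. Closest to our chain is that of \citet{zou}, who uses conditional means of the maximizer given a sequence of covers and obtains an unspecified constant.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:main} proves the two general inequalities, and Section~\ref{sec:more} states their consequences for VC classes, which are proved in the appendices. Section~\ref{sec:num} gives a numerical comparison.

\section{Definitions and Notation}\label{sec:def}

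Let $\D$ be a distribution on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite, and let $S\sim\D^m$. For $h$ in a class $\Hc\subseteq\mathcal Y^{\mathcal X}$, put $\ell_h(x,y)=\mathbf 1[h(x)\ne y]$. We write $R_\D(h)=\E\,\ell_h$ for the true risk, $k_S(h)$ for the number of errors on $S$, and $R_S(h)=k_S(h)/m$. To avoid questions of measurability, we take $\Hc$ countable.\footnote{The bounds extend to any measurable selection $h_S$ from an arbitrary class. Apply them to the empirical distribution of $K$ independent examples, on which the class is finite, and let $K\to\infty$. With probability tending to one the $m$ sampled indices are distinct, and the risk of $h_S$ on the $K$ examples differs from $R_\D(h_S)$ by a quantity tending to zero in probability.} We set
\[
\Pi(k,p)=\Pb\big[\exists h\in\Hc:\ k_S(h)\le k\text{ and }R_\D(h)\ge p\big].
\]

The growth function $\tau(N)$ is the largest number of restrictions of $\Hc$ to $N$ points, with $\tau(0)=1$. It bounds the number of \emph{error patterns} $(\ell_h(z_1),\dots,\ell_h(z_N))$. Whenever we mention a VC dimension $d$, the class is binary and $d\ge1$. The Sauer--Shelah lemma then gives $\tau(N)\le\sum_{j\le d}\binom Nj$. Since $\sum_{j\le d}x^j/j!\le(ex/d)^d$ for real $x\ge d$, and $2^N\le(1+N/d)^d$ for $N\le d$, we have for all $N\geq0$
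\[
\ln\tau(N)\le\Gamma_d(N),\qquad\text{where }\Gamma_d(x)=d\ln(1+ex/d).
\]
Note that $\Gamma_d(ax)\le\Gamma_d(x)+d\ln a$ for $a\ge1$. Finally, for $0\le q\le p<1$,
\begin{equation}\label{eq:kl}
\kl(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}=\int_q^p\frac{x-q}{x(1-x)}\,dx\ \ge\ \frac{(p-q)^2}{2p}.
\end{equation}

\section{The Two Main Bounds}\label{sec:main}

Like the HTI bound, the two inequalities of this section apply to any number of labels and depend on the class only through $\tau$. The first is the stronger one when $m/d$ is moderate. The second removes the logarithm when $m/d$ is large.

\subsection{The Rejection Sampling Bound}

\begin{theorem}[Rejection sampling bound]\label{thm:rs}
The following hold for every class $\Hc$ and every distribution $\D$.
\begin{enumerate}
\item[(a)] For integers $1\le r\le m$ and $N\ge r$, let
\[
F(k,p)=\frac{\binom{m-k}{r}}{\binom mr}\sum_{s=0}^{N-r}\binom{r+s-1}{s}p^s .
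\]
Then $\E\sup_hF(k_S(h),R_\D(h))\le\tau(N)$. Hence, with probability at least $1-\delta$, every $h\in\Hc$ satisfies $R_\D(h)\le\max\{p\in[0,1]:F(k_S(h),p)\le\tau(N)/\delta\}$.
\item[(b)] For every integer $k\ge0$ and every $p$ with $k/m<p<1$,
\[
\Pi(k,p)\le2\,\tau(N)\,e^{-m\kl(k/m\,\|\,p)},\qquad\text{where }N=\left\lceil\frac{\lceil m-k/p\rceil}{1-p}\right\rceil .
\]
\item[(c)] If $\Hc$ has VC dimension at most $d$, then for every $\lambda>0$,
\[
\E\sup_he^{\lambda m(R_\D(h)-R_S(h))}\le e^{m\lambda^2/8}\sum_{j=0}^d\frac{\big((m+d)(e^\lambda-1)\big)^j}{j!}.
\]
\end{enumerate}
\end{theorem}

The exponent in (b) is the Chernoff exponent of a single classifier, which the ghost sample argument approaches only as $m'/m\to\infty$. Moreover, with $q=k/m$, the growth function is evaluated at about $m(p-q)/(p(1-p))$ points instead of $m+m'$. When $p$ is close to $q$, this is far fewer than $m$. The proof rests on the next lemma.

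\begin{lemma}[Simulation]\label{lem:sim}
Let $U$ be a random element that determines a pool of $N=N(U)$ examples. Suppose that one rule, common to all $h\in\Hc$, builds a sample $S_h$ from $U$ and the error pattern of $h$ on the pool. Let $L_h\ge0$ be functions such that $\Pb[S_h\in C]\ge\E\big[L_h(S)\mathbf 1[S\in C]\big]$ for all measurable $C$. Then $\E\sup_hL_h(S)\le\E\,\tau(N)$.
\end{lemma}

\begin{proof}
By monotone convergence we may assume $\Hc$ finite. Let $\hat h(S)$ be the first maximizer of $L_h(S)$. Then
\[
\E\max_hL_h(S)=\sum_h\E\big[L_h(S)\mathbf 1[\hat h(S)=h]\big]\le\sum_h\Pb[\hat h(S_h)=h]=\E\,\big|\{h:\hat h(S_h)=h\}\big|.
\]
For a given $U$, classifiers with the same error pattern on the pool have the same $S_h$. The last set therefore contains at most one classifier per pattern.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
(a) Draw independently a pool from $\D^N$, a sample from $\D^m$, and a uniform set $J\subseteq\{1,\dots,m\}$ of size $r$. If $h$ is correct on at least $r$ examples of the pool, overwrite the positions in $J$ with the first $r$ of them. Otherwise leave the sample unchanged. Call the result $S_h$.

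Suppose that $R=R_\D(h)<1$. Overwriting occurs with probability
\begin{equation}\label{eq:nb}
\Pb[\Bin(N,1-R)\ge r]=(1-R)^r\sum_{s=0}^{N-r}\binom{r+s-1}{s}R^s .
\end{equation}
Given that it occurs, the inserted examples are independent, with density $(1-\ell_h)/(1-R)$ with respect to $\D$. Averaging over $J$, the conditional density of $S_h$ at $S$ is $(1-R)^{-r}\binom{m-k_S(h)}{r}/\binom mr$. So Lemma~\ref{lem:sim} applies with $L_h(S)=F(k_S(h),R)$. If $R=1$, this function vanishes almost surely and the hypothesis of the lemma is trivial. The second assertion follows from Markov's inequality.

(b) Put $q=k/m$ and $a_j=(1-p)^{-j}\binom{m-k}{j}/\binom mj$ for $0\le j\le m$. We have $a_{j+1}>a_j$ exactly when $j<m-k/p$, so $a_j$ is largest at $r=\lceil m-k/p\rceil\ge1$. Averaging over $j\sim\Bin(m,1-q/p)$ gives
\[
a_r\ge\sum_{j=0}^{m-k}\binom{m-k}{j}\Big(\frac{1-q/p}{1-p}\Big)^j\Big(\frac qp\Big)^{m-j}=\Big(\frac qp\Big)^k\Big(\frac{1-q}{1-p}\Big)^{m-k}=e^{m\kl(q\|p)}.
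\]
A binomial variable is at least the integer part of its mean with probability at least $1/2$ \citep{kb}. Since $r\le N(1-p)$, Equation~\eqref{eq:nb} yields $F(k,p)\ge a_r/2$. The function $F$ is nonincreasing in $k$ and nondecreasing in $p$, so (a) and Markov's inequality give the claim.

(c) For each of the $m$ positions, draw independent examples, marking each with probability $1-e^{-\lambda}$, until an unmarked one appears. Fill the position with the first of these examples that is unmarked or correctly classified by $h$. This is rejection sampling with acceptance probability $e^{-\lambda\ell_h}$. By Hoeffding's lemma, the density of $S_h$ satisfies
\[
\frac{e^{-\lambda k_S(h)}}{(\E\,e^{-\lambda\ell_h})^m}\ge e^{\lambda m(R_\D(h)-R_S(h))-m\lambda^2/8}.
\]
The pool consists of the marked examples. Their number $N$ satisfies $\E(1+z)^N=(1-z(e^\lambda-1))^{-m}$ for small $z$, whence $\E\binom Nj=\binom{m+j-1}{j}(e^\lambda-1)^j$. Lemma~\ref{lem:sim} and the Sauer--Shelah lemma finish the proof.
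\end{proof}

The HTI theorem is itself an instance of Lemma~\ref{lem:sim}. Take a pool of $M=m+m'$ examples, on which $h$ makes $K$ errors, and let $\alpha=\delta/(4\tau(M))$. Output a uniform ordered subsample of size $m$ among those, if any, whose number $k$ of errors has hypergeometric tail $\Hyp(k,m,K,M)\le\alpha$. The density of the output is at least $\alpha^{-1}\Pb[\Hyp(k,m,k+\Bin(m',R_\D(h)),M)\le\alpha]$. When $h$ violates the HTI bound, the ghost sample step of \citet{llm} shows that this probability exceeds $1/4$. Markov's inequality then recovers their result.

\subsection{The Martingale Chaining Bound}

Let $\Gamma$ be a concave nondecreasing function on $[0,\infty)$ with $\Gamma(j)\ge\ln\tau(j)$ for all integers $j\ge0$. Fix reals $n>0$ and $\lambda\in(0,1)$ and an integer $m'\ge1$, and put
\[
M=m+m',\qquad c=\frac1{4\ln2},\qquad\theta=n(\lambda^{-2}-1),\qquad\Ec=\int_0^1\Gamma\big(n(u^{-2}-1)\big)\,du .
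\]
We assume that $\Ec$ is finite, as it is for $\Gamma=\Gamma_d$. Let $V(x)=\max_{0\le s\le x}s(1-s)$ and
\begin{equation}\label{eq:B}
B(v,\delta)=\frac\lambda2\Big(v+\frac{c\,\Ec}{2n}\Big)+\frac{\Ec+\ln(1/\delta)}{\lambda m}
+\frac{\Gamma(M)-\Gamma(\theta)}m+\frac{2\lambda^2}9\Big(v+\frac{c\,\Gamma(\theta)}n\Big)\ln\frac e\lambda .
\end{equation}

\begin{theorem}[Martingale chaining bound]\label{thm:chain}
The following hold for every distribution $\D$.
\begin{enumerate}
\item[(a)] $\E\sup_h\big(R_\D(h)-R_S(h)\big)\le\frac M{m'}B(\frac14,1)$.
\item[(b)] Let $q\in[0,1]$ and $\delta\in(0,1)$, and let $\epsilon>0$ satisfy $\epsilon\ge\frac M{m'}B(V(q+\epsilon),\delta)$. With probability at least $1-\delta$, every $h\in\Hc$ with $R_S(h)\le q$ satisfies $R_\D(h)\le R_S(h)+\epsilon$.
\end{enumerate}
\end{theorem}

The first two terms of~\eqref{eq:B} are the main ones. They involve the class only through $\Ec$, which does not depend on $m$.

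\begin{proof}
Let $A$ be an event of positive probability determined by $S$, and let $h=h_S\in\Hc$ be a function of $S$. Write $\E_A$ for expectation conditional on $A$, and put
\[
\Delta=\E_A[R_\D(h)-R_S(h)],\qquad\mu=\E_AR_S(h)+\frac{m'}M\Delta,\qquad v=\mu(1-\mu).
\]
We will show that
\begin{equation}\label{eq:core}
\frac{m'}M\Delta\le B(v,\Pb[A]).
\end{equation}

\emph{The ghost sample.} Generate $S$ by drawing $T=(z_1,\dots,z_M)\sim\D^M$ and an independent uniform sequence $\sigma$ of $m$ distinct indices. For a function $g$ on $\{1,\dots,M\}$, let $\nu g$ be its average over all indices and $\nu_\sigma g$ its average over $\sigma$. Put $\ell(i)=\ell_h(z_i)$. The examples outside $\sigma$ are independent of $S$, so
\begin{equation}\label{eq:ghost}
\E_A(\nu-\nu_\sigma)\ell=\frac{m'}M\Delta\qquad\text{and}\qquad\E_A\,\nu\ell=\mu .
\end{equation}

\emph{The martingale.} Let $t=\lceil\theta\rceil$, and let $I,I_1,\dots,I_t$ be independent uniform indices, independent of $(T,\sigma)$. Let $\F_j$ be generated by $T$ and $I_1,\ell(I_1),\dots,I_j,\ell(I_j)$. Define functions with values in $[0,1]$ by
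\[
f_{-1}=\mu,\qquad f_j=\E_A[\ell\mid\F_j]\quad(0\le j<t),\qquad f_t=\ell,
\]
and set $v_j=\E_A\,\nu(\ell-f_j)^2$. Thus $v_{-1}=v$ and $v_t=0$. Conditionally on $A$, the sequence $f_j(I)$ is a martingale. Its increments are therefore orthogonal, with $\E_A\,\nu(f_j-f_{j-1})^2=v_{j-1}-v_j$.

Let $H_j$ be the entropy of $(\ell(I_1),\dots,\ell(I_j))$ given $(T,I_1,\dots,I_j)$, under the law conditioned on $A$. Then $H_0=0$ and $H_j\le\ln\tau(j)$. By the chain rule, $H_j-H_{j-1}$ is the expected binary entropy of $f_{j-1}(I_j)$. The binary entropy of $x=(1+s)/2$ equals
\[
\ln2-\sum_{i\ge1}\frac{s^{2i}}{2i(2i-1)}\ \ge\ (1-s^2)\ln2=\frac{x(1-x)}c .
\]
Since $v_{j-1}=\E_A\,\nu[f_{j-1}(1-f_{j-1})]$, it follows that
\begin{equation}\label{eq:var}
v_{j-1}\le c\,(H_j-H_{j-1})\qquad(1\le j\le t).
\end{equation}

\emph{The test functions.} For real $s\ge0$, let $w(s)=(1+s/n)^{-1/2}$ and $\lambda_s=\min\{1,\lambda/w(s)\}$. Then $\lambda_0=\lambda$, and $\lambda_s=1$ for $s\ge\theta$. With the convention $\lambda_{-1}=0$, define for $0\le k\le t$
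\[
g_k=\sum_{j=0}^k\lambda_j(f_j-f_{j-1})=\sum_{j=0}^k(\lambda_j-\lambda_{j-1})(f_k-f_{j-1}).
\]
The second expression shows that $|g_k|\le\lambda_k\le1$. The first shows that
\[
G_k:=\E_A\,\nu g_k^2=\sum_{j=0}^k\lambda_j^2(v_{j-1}-v_j).
\]
Put $\pi_k=1/\lambda_k-1/\lambda_{k+1}$ for $0\le k<t$, and $\pi_t=1$. Then $\sum_{k\ge j}\pi_k=1/\lambda_j$, and hence $\sum_k\pi_kg_k=\ell-\mu$.

Consider a fixed function $g$ with $|g|\le\lambda_k$. Exponential moments of a sum sampled without replacement are at most those of the sum sampled with replacement \citep[Theorem~4]{hoeffding}. Also, $e^{-x}-1+x\le x^2/2+\frac29|x|^3$ for $|x|\le1$, because $e-\frac52<\frac29$. Therefore
\[
\E_\sigma\,e^{m(\nu-\nu_\sigma)g}\le\big(e^{\nu g}\,\nu e^{-g}\big)^m\le e^{m\,\nu(e^{-g}-1+g)}\le e^{m(\frac12+\frac29\lambda_k)\nu g^2}.
\]
Given $(T,I_1,\dots,I_t)$, the function $g_k$ is determined by the error pattern of $h$ on $k$ examples if $k<t$, and on $M$ examples if $k=t$. On $A$, it thus belongs to a list of at most $\tau_k$ functions that does not depend on $\sigma$, where $\tau_k=\tau(k)$ for $k<t$ and $\tau_t=\tau(M)$. Summing over this list, we get
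\[
\E_A\exp\Big(m(\nu-\nu_\sigma)g_k-m\big(\tfrac12+\tfrac29\lambda_k\big)\nu g_k^2\Big)\le\frac{\tau_k}{\Pb[A]}.
\]
Apply Jensen's inequality, multiply by $\pi_k/m$ and sum over $k$. By~\eqref{eq:ghost},
\begin{equation}\label{eq:three}
\frac{m'}M\Delta\le\frac1m\sum_k\pi_k\ln\tau_k+\frac12\sum_k\pi_kG_k+\frac29\sum_k\pi_k\lambda_kG_k+\frac{\ln(1/\Pb[A])}{\lambda m}.
\end{equation}

\emph{The three sums.} The substitution $u=w(s)$ gives $\Ec=\int_0^\infty\Gamma\,|w'|\,ds$. Since $w(\theta)=\lambda$ and $\Gamma$ is nondecreasing,
\begin{equation}\label{eq:tail}
\int_0^\theta\Gamma\,|w'|\,ds+\lambda\Gamma(\theta)\le\Ec .
\end{equation}
For the first sum, this yields
\[
\sum_k\pi_k\ln\tau_k\le\frac1\lambda\int_0^\theta\Gamma\,|w'|\,ds+\Gamma(M)\le\frac\Ec\lambda+\Gamma(M)-\Gamma(\theta).
\]
For the second, let $H(s)$ interpolate the $H_j$ linearly, so that $H\le\Gamma$ on $[0,t]$ by concavity. On $(0,\theta)$, the derivative of $\lambda_s$ is $\lambda w(s)/(2n)$. Summation by parts and~\eqref{eq:var} give
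\[
\sum_k\pi_kG_k=\lambda v+\sum_{j=1}^t(\lambda_j-\lambda_{j-1})v_{j-1}\le\lambda v+\frac{c\lambda}{2n}\int_0^\theta wH'\,ds\le\lambda\Big(v+\frac{c\,\Ec}{2n}\Big),
\]
where the last step is an integration by parts followed by~\eqref{eq:tail}. For the third sum, the derivative of $\lambda_s^2$ on $(0,\theta)$ is $\lambda^2/n$, so in the same way
\[
G_k\le G_t=\lambda^2v+\sum_{j=1}^t(\lambda_j^2-\lambda_{j-1}^2)v_{j-1}\le\lambda^2\Big(v+\frac{c\,\Gamma(\theta)}n\Big).
\]
Moreover, $\sum_k\pi_k\lambda_k=1+\sum_{k<t}(1-\lambda_k/\lambda_{k+1})\le1+\ln(1/\lambda)$. Inserting these estimates in~\eqref{eq:three} proves~\eqref{eq:core}.

\emph{Conclusion.} For (a), assume by monotone convergence that $\Hc$ is finite. Apply~\eqref{eq:core} to the sure event and to a maximizer of $R_\D-R_S$.

For (b), let $A$ be the event that the assertion fails, and let $h_S$ be the first witness when $A$ occurs. Suppose that $\Pb[A]>\delta$. Then $\Delta>\epsilon$ and $\mu\le q+\Delta$. By~\eqref{eq:core}, the function $\phi(x)=B(V(q+x),\delta)-m'x/M$ satisfies $\phi(\Delta)\ge0$. But $\phi$ is concave, $\phi(0)>0$ by~\eqref{eq:tail}, and $\phi(\epsilon)\le0$. This forces $\phi(\Delta)<0$, a contradiction.
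\end{proof}

\subsection{The Trade-off in the Number of Revealed Errors}

Minimizing the first two terms of~\eqref{eq:B} over $\lambda$ gives, for large $m$,
\[
\sqrt{\frac2m\Big(v+\frac{c\,\Ec}{2n}\Big)\Big(\Ec+\ln\frac1\delta\Big)} .
\]
This is the Gaussian union bound for $e^{\Ec}$ classifiers, with the variance increased by $c\,\Ec/(2n)$. Raising $n$ shrinks the added variance, while $\Ec$ grows only like $d\ln(n/d)$. The best $n$ is therefore governed by $d$ and $v$, and not by $m$. The ghost sample no longer affects the leading term: for fixed $d$, $n$ and $\delta$, the choice $m'=m^2$ makes everything else $O(m^{-1}\ln^2m)$. All parameters, including $q$, must be chosen before seeing the data, or else combined by a union bound.

\section{Consequences for VC Classes}\label{sec:more}

\subsection{A Uniform Bound with Constant Two}

Using Theorem~\ref{thm:rs}(c) for $m\le130^2d$ and Theorem~\ref{thm:chain} beyond, we obtain the following result. The proof is in Appendix~\ref{app:two}.

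\begin{theorem}\label{thm:two}
Let $\Hc$ have VC dimension at most $d$. For every $\D$ and every $m\ge1$,
\[
\E\sup_{h\in\Hc}\big(R_\D(h)-R_S(h)\big)\le2\sqrt{d/m},
\]
and for every $\delta\in(0,1)$, Inequality~\eqref{eq:two} holds with probability at least $1-\delta$. The constant $2$ can be replaced by $1.8$ when $m/d$ exceeds an absolute constant. It cannot be replaced by any number below $1$, even if $m/d$ is required to be large.
\end{theorem}

\subsection{The Optimal Bound for Small Risks}

When the risk to be certified is small, the upper and lower bounds meet. The proof is in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
For every $\eta\in(0,1)$ there is $p_0>0$ such that the following holds for all integers $m,d\ge1$ and $k\ge0$, all $\delta\in(0,1)$, and all $p$ with $k/m<p\le p_0$. Put $X=m\kl(k/m\,\|\,p)$.
\begin{enumerate}
\item[(a)] If $X\ge(1+\eta)\big(d\ln\frac1p+\ln\frac1\delta\big)$, then $\Pi(k,p)\le\delta$ for every class of VC dimension at most $d$ and every distribution.
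\item[(b)] If $X\le(1-\eta)\,d\ln\frac1p$, then $\Pi(k,p)\ge1-\eta$ for some class of VC dimension $d$ and some distribution.
\end{enumerate}
\end{theorem}

The coefficient of $\ln(1/\delta)$ is also optimal, since a single classifier of risk $p$ has $\Pi(0,p)=e^{-X}$. Thus the complexity term $d\ln(e(m+m')/d)$ of the HTI bound can be replaced, to first order, by $d\ln(1/p)$ and by nothing smaller. Because $p_0$ depends only on $\eta$, this covers the realizable case, the limit $m\to\infty$ at a fixed empirical risk, and all intermediate regimes.

\section{Numerical Comparison}\label{sec:num}

We take $d=50$ and $\delta=0.05$, as do \citet{llm}. So that Theorem~\ref{thm:rs}(b) holds for all $k$ simultaneously, like the HTI bound, we apply it with confidence $\delta/m$ for each $k<m$. A value $p$ is then a valid risk bound whenever
\[
m\kl(k/m\,\|\,p)\ge d\ln(eN/d)+\ln(2m/\delta).
\]
Table~\ref{tab} lists such values, together with both sides of this inequality. The HTI and Catoni values for $k=0$ are those reported by Leboeuf et al. The HTI value for $k=200$ is our own evaluation by Stirling's formula, at their choice $m'=6970$.

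\begin{table}[h]
\centering
\begin{tabular}{rrcccrcc}
\toprule
$m$&$k$&Catoni&HTI&Theorem~\ref{thm:rs}(b)&$N$&left side&right side\\
\midrule
400&0&--&$\approx0.5$&0.375&640&188.0&187.2\\
2000&0&0.300&0.165&0.119&2271&253.4&252.1\\
20000&0&0.053&0.024&0.0181&20369&365.3&364.1\\
2000&200&--&$\approx0.37$&0.310&1964&252.0&244.8\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the true risk for $d=50$ and $\delta=0.05$.}\label{tab}
\end{table}

In each row, the bound on $R_\D(h)-R_S(h)$ decreases by more than a fifth. We do not claim that the closed form (b) is smaller than the HTI bound for every choice of parameters. For very small classes, the polynomial factor separating a Chernoff bound from an exact tail can matter.

For $k=0$ and $m\geq d$, part (b) gives $\Pi(0,p)\le2\,(e(m+1)/d)^d(1-p)^{m-d}$. This has the form of the bound $\binom md(1-p)^{m-d}$ for compression schemes of size $d$ \citep{fw}. Yet it holds for every VC class, whereas the best general compression schemes we know of have size $O(d^2\log^2d)$ \citep{cai}.

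Finally, the complexity term of Theorem~\ref{thm:two} is more than $25$ times smaller than Lugosi's. It is below the term $\sqrt{(d/m)\ln(2em/d)}$ of Vapnik's bound as soon as $m\ge11d$.

\section{Conclusion}

Rejection sampling gives the full Chernoff exponent while counting the labelings of few points, and martingale chaining removes the remaining logarithm at a small cost. Together they determine the optimal VC bound to first order for small risks, and within a factor two for the uniform deviation. We have not determined the optimal uniform constant. For large $m/d$ it lies between $1$ and $1.8$, and we do not know whether unions of intervals, which give the lower bound, are extremal.

\appendix

\section{Proof of the uniform bound}\label{app:two}

Put $y=\sqrt{m/d}$ and $Z=\sup_h(R_\D(h)-R_S(h))$. Changing one example changes $Z$ by at most $1/m$. By the bounded differences inequality \citep{mcdiarmid}, $Z\le\E Z+\sqrt{\ln(1/\delta)/(2m)}$ with probability at least $1-\delta$. It therefore suffices to bound $y\,\E Z$. The case $y\le2$ is trivial.

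\paragraph{The range $2\le y\le130$.}
Take $\lambda=8/y$ in Theorem~\ref{thm:rs}(c). Then $(m+d)(e^\lambda-1)=d\,\psi(y)$, where $\psi(y)=(y^2+1)(e^{8/y}-1)\ge1$. The function $\psi$ is a positive combination of integer powers of $y$, so it is convex. Since $\psi(2)<268$ and $\psi(130)<1073$, we have $\psi<e^7$ on the whole range. The sum in (c) is thus at most $(e\psi(y))^d\le e^{8d}$, and Jensen's inequality gives
\[
\E Z\le\frac\lambda8+\frac{8d}{\lambda m}=\frac2y .
\]

\paragraph{The range $y\ge130$.}
Apply Theorem~\ref{thm:chain}(a) with $\Gamma=\Gamma_d$, $n=7.5\,d$, $\lambda=5/y$ and $m'=\lceil2y\rceil m$. With $\beta=7.5\,e$ and $\gamma=\sqrt{1-1/\beta}$,
\[
\frac\Ec d=\int_0^1\ln\frac{\beta(1-\gamma^2u^2)}{u^2}\,du=\frac1\gamma\ln\frac{1+\gamma}{1-\gamma}<4.49 .
\]
The first two terms of $y\,B(\frac14,1)$ therefore sum to at most
\[
\frac52\Big(\frac14+\frac{4.49\,c}{15}\Big)+\frac{4.49}5<1.793 .
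\]
Next, $\theta=d(0.3y^2-7.5)$ and $\theta\le M\le(2y+2)y^2d$. Hence $\Gamma_d(\theta)\le2d\ln y$ and $\Gamma_d(M)-\Gamma_d(\theta)\le d\ln(M/\theta)\le d\ln(7y)$. It follows that
\[
y\,\E Z\le\Big(1+\frac1{2y}\Big)\Big[1.793+\frac{\ln(7y)}y+\frac{50}{9y}\Big(\frac14+\frac{\ln y}{10}\Big)\ln\frac{ey}5\Big].
\]
The right side is decreasing for $y\ge130$. It is less than $1.99$ at $y=130$ and tends to $1.793$. This proves both upper bounds.

\paragraph{The lower bound.}
Let the instance be uniform on $[0,1]$ and the label an independent uniform sign. Let $\Hc$ consist of the classifiers that change value at most $d-1$ times, at rational points. Its VC dimension is $d$. Sort the sample by instance, and let $\xi_1,\xi_2,\dots$ be its labels, extended to an infinite independent sequence. Every true risk equals $1/2$, so
\[
R_\D(h)-R_S(h)=\frac1{2m}\sum_{i\le m}\xi_ih(x_i).
\]

Fix an integer $a\ge1$. Run the walk with steps $\xi_i$ until its distance $D_i$ below its running maximum first equals $a$, and call these steps a block. Since $D_i(D_i+1)-i$ is a martingale, the block has mean length $a(a+1)$. If $W$ is the maximum reached, the walk ends at $W-a$, so $\E W=a$ by Wald's identity. Predicting $+1$ up to the time of the maximum and $-1$ afterwards contributes $W+a$ to the sum, with mean $2a$. Form the next block with the signs reversed, and continue alternately. Then $d-1$ blocks use at most $d-1$ changes of value.

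Take $m=(a+1)^2d$ and let $d\to\infty$. By the law of large numbers, with probability tending to one the $d-1$ blocks fit in the sample and contribute $(2a+o(1))d$. Keeping the last prediction on the remaining examples contributes $o(d)$ in probability. Hence $Z\ge(\frac a{a+1}-o(1))\sqrt{d/m}$ with probability tending to one, and also in expectation because $Z$ is bounded. Since $a$ is arbitrary, no constant below $1$ is possible. \qed

\section{Proof of the optimal bound for small risks}\label{app:sharp}

Put $q=k/m$, $\rho=1-q/p$ and $\Lambda=\ln(1/p)$. The symbols $o$ and $O$ refer to $p\to0$ with $\eta$ fixed, uniformly in all other parameters.

\paragraph{Part (a).}
By hypothesis, $X/d\ge\Lambda\to\infty$, and by~\eqref{eq:kl}, $m\le2X/(p\rho^2)$. With $N_0=4\Lambda^2X/p$, we have
\begin{equation}\label{eq:N0}
\Gamma_d(N_0)\le d\Lambda+d\ln\big(1+4e(X/d)^3\big)=d\Lambda+o(X).
\end{equation}

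Suppose first that $\rho\ge1/\Lambda$. The integer $N$ of Theorem~\ref{thm:rs}(b) satisfies $N\le2m\le N_0$. For small $p$, it follows that
\[
\ln\Pi(k,p)\le d\Lambda-X+o(X)\le\ln\delta-\frac\eta{1+\eta}X+o(X)\le\ln\delta .
\]

Suppose now that $\rho<1/\Lambda$. The integral in~\eqref{eq:kl} gives $X=(1+o(1))\,mp\rho^2/2$. Apply Theorem~\ref{thm:chain} with $\Gamma=\Gamma_d$, $\lambda=\rho$, $n=\Lambda X/p$ and $m'=\lceil\Lambda\rceil m$. By~\eqref{eq:N0},
\[
\Ec\le\Gamma_d(n)+d\int_0^1\ln(u^{-2})\,du\le d\Lambda+o(X),
\]
and in particular $\Ec/n=o(p)$. Both $M$ and $\theta$ are at most $N_0/\rho^2$, so $\Gamma_d(M)$ and $\Gamma_d(\theta)$ are $O(X\ln(1/\rho))$. The four terms of $B(p,\delta)$ are therefore bounded above, in order, by
\[
\frac{\rho p}2(1+o(1)),\qquad\frac{\rho p}2\Big(\frac1{1+\eta}+o(1)\Big),\qquad O\Big(p\rho^2\ln\frac1\rho\Big),\qquad O\Big(p\rho^2\ln^2\frac1\rho\Big).
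\]
The last two are $o(\rho p)$, and $M/m'=1+o(1)$. For small $p$, the positive number $\epsilon=\frac M{m'}B(p,\delta)$ is thus less than $\rho p=p-q$. Then $V(q+\epsilon)\le p$, so Theorem~\ref{thm:chain}(b) applies and gives $\Pi(k,p)\le\delta$.

\paragraph{Part (b).}
Take $\lfloor d/p\rfloor$ atoms of mass $p/d$, put the remaining mass on one further point, and give all points the same label. Let $\Hc$ consist of the classifiers that err on at most $d$ atoms and nowhere else. Its VC dimension is $d$. Put $x=k/d$ and $j=\lfloor x\rfloor$, and call an atom \emph{light} if it receives at most $j$ examples. A classifier that errs on $d$ light atoms has risk $p$ and makes at most $k$ errors. It suffices to show that $d$ light atoms exist with probability $1-o(1)$.

Let $b=mp/d$ and $G(z)=m\kl(z/m\,\|\,b/m)$. Joint convexity of $\kl$ gives $G(x)\le X/d\le(1-\eta)\Lambda$. By~\eqref{eq:kl}, $G(x)\ge b/2-x$, so $b\le2x+2\Lambda$. For $j<z\le x$ and $p\le1/2$, it follows that
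\[
-G'(z)=\ln\frac{b(m-z)}{z(m-b)}\le\ln\frac{2b}z\le\ln\frac{8+4\Lambda}{z-j}.
\]
Integrating, we get $G(j)\le G(x)+1+\ln(8+4\Lambda)\le(1-\eta+o(1))\Lambda$.

The inequality of \citet{zs} gives, for integers $0\le j<b$,
\[
\Pb[\Bin(m,b/m)\le j]\ge\Phi\big(-\sqrt{2G(j)}\big),
\]
where $\Phi$ is the standard normal distribution function. Each atom is therefore light with probability at least $p^{1-\eta+o(1)}$, and the number of light atoms has mean at least $d\,p^{-\eta+o(1)}$. Multinomial counts are negatively associated \citep{jp}, so the events that two distinct atoms are light have nonpositive covariance. The variance of the number of light atoms is thus at most its mean. Chebyshev's inequality completes the proof. \qed

\begin{thebibliography}{99}
\small
\bibitem[Alon et al.(2026)]{ahmw} N. Alon, S. Hanneke, S. Moran and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
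\bibitem[Asadi et al.(2018)]{aav} A. Asadi, E. Abbe and S. Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.
\bibitem[Audibert and Bousquet(2007)]{ab} J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{J. Mach. Learn. Res.}, 8, 2007.
\bibitem[Cai et al.(2026)]{cai} Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
\bibitem[Catoni(2004)]{catoni} O. Catoni. Improved Vapnik Cervonenkis bounds. Preprint, 2004.
\bibitem[Devroye(1982)]{devroye} L. Devroye. Bounds for the uniform deviation of empirical measures. \emph{J. Multivariate Anal.}, 12, 1982.
\bibitem[Dudley(1978)]{dudley} R. M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6, 1978.
\bibitem[Esposito et al.(2019)]{egi} A. R. Esposito, M. Gastpar and I. Issa. Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage. arXiv:1912.01439, 2019.
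\bibitem[Floyd and Warmuth(1995)]{fw} S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. \emph{Machine Learning}, 21, 1995.
\bibitem[Haussler(1995)]{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69, 1995.
\bibitem[Haussler et al.(1994)]{hks} D. Haussler, M. Kearns and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Machine Learning}, 14, 1994.
\bibitem[Hoeffding(1963)]{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[Iosevich et al.(2026)]{ivw} A. Iosevich, A. Vagharshakyan and E. Wyman. A refinement of Vapnik--Chervonenkis' theorem. arXiv:2601.16411, 2026.
\bibitem[Issa et al.(2018)]{iwk} I. Issa, A. B. Wagner and S. Kamath. An operational approach to information leakage. arXiv:1807.07878, 2018.
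\bibitem[Joag-Dev and Proschan(1983)]{jp} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 11, 1983.
\bibitem[Kaas and Buhrman(1980)]{kb} R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statist. Neerlandica}, 34, 1980.
\bibitem[Koml\'os et al.(1992)]{kpw} J. Koml\'os, J. Pach and G. Woeginger. Almost tight bounds for $\varepsilon$-nets. \emph{Discrete Comput. Geom.}, 7, 1992.
\bibitem[Leboeuf et al.(2021)]{llm} J.-S. Leboeuf, F. LeBlanc and M. Marchand. Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062, 2021.
\bibitem[Li et al.(2001)]{lls} Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. System Sci.}, 62, 2001.
\bibitem[Liu(2025)]{liu} J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.
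\bibitem[Lugosi(2002)]{lugosi} G. Lugosi. Pattern classification and learning theory. In \emph{Principles of Nonparametric Learning}. Springer, 2002.
\bibitem[McDiarmid(1989)]{mcdiarmid} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem[Schmidt et al.(1995)]{sss} J. P. Schmidt, A. Siegel and A. Srinivasan. Chernoff--Hoeffding bounds for applications with limited independence. \emph{SIAM J. Discrete Math.}, 8, 1995.
\bibitem[Shawe-Taylor et al.(1993)]{sab} J. Shawe-Taylor, M. Anthony and N. Biggs. Bounding sample size with the Vapnik-Chervonenkis dimension. \emph{Discrete Appl. Math.}, 42, 1993.
\bibitem[Talagrand(1994)]{talagrand} M. Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.}, 22, 1994.
\bibitem[Vapnik and Chervonenkis(1971)]{vc} V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16, 1971.
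\bibitem[Zhang(2026)]{zhang} G. Zhang. The optimal sample complexity of pointwise replicable agnostic learning. arXiv:2610.25062, 2026.
\bibitem[Zou(2026)]{zou} L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
\bibitem[Zubkov and Serov(2013)]{zs} A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory Probab. Appl.}, 57, 2013.
\end{thebibliography}

\end{document}
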